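# Truncated moment problem: Best possible reconstruction of weighted chi-squared distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the distribution function of a finite weighted sum of independent, identically distributed central chi-squared variables can be recovered from its first $\alpha$ exact moments, when the weights and their number are unknown. For one degree of freedom and real weights, the minimax uniform error is asymptotic to $3\cdot2^{-\alpha}/\sqrt{8\pi\alpha}$. For nonnegative weights it is asymptotic to an explicit multiple of $\rho^\alpha/\sqrt\alpha$, where $\rho^2=(71-17\sqrt{17})/8$. Every fixed number of degrees of freedom is covered. We also find the asymptotics of the largest standardized $L_1$-distance between two such distributions sharing $\alpha$ moments, and describe the pairs whose uniform distance has the largest order.

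*Keywords:* Truncated moment problem; Gaussian quadratic form; Minimax error; Uniform rate of approximation; $L_1$-rate of approximation

## 1. Introduction

Suppose that a cumulative distribution function (cdf) belongs to a known class and that only its first $\alpha$ moments are given. Two questions arise:

(a) What is the smallest error that a reconstruction can guarantee?

(b) Which distributions force this error?

Mnatsakanov (2008) studied an explicit reconstruction on a bounded interval and obtained uniform and $L_1$-errors $O(1/\alpha)$ for densities with a bounded derivative. Dolera and Favaro (2020) weakened the smoothness assumption. Mnatsakanov's motivating example of a law with simple moments and no simple cdf is a finite weighted sum of independent chi-squared variables. Its support is unbounded, so these theorems do not apply to it. We answer (a) and (b) asymptotically for this example, allowing every method of reconstruction.

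Moment matching is a standard way to approximate such sums; see Satterthwaite (1946), Hall (1983), Buckley and Eagleson (1988), and the comparison by Bodenham and Adams (2016). The gamma mixtures of Lindsay et al. (2000) can use arbitrarily many moments. Clark (2026) matches cumulants by Gaussian quadrature and bounds the error for the gamma convolutions arising as Bessel exit times. We know of no earlier determination of the optimal rate for the cdf, uniformly over the weights and their number.

The closest results concern sums of independent indicators. Building on Roos (2000), Daskalakis and Papadimitriou (2015) showed that two such sums with success probabilities in $[0,1/2]$ and $\alpha$ common moments are within $13(\alpha+1)^{1/4}2^{-(\alpha+1)/2}$ in total variation. Diakonikolas et al. (2015, Appendix B) gave two sums of indicators with $\alpha$ common moments at distance at least $4^{-\alpha}$. Our lower bound borrows the device of two polynomials that differ by a constant, used there and by Anari et al. (2017).

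Most of our work goes into showing that no other pair is asymptotically worse. We integrate against an equilibrium potential in an external field, in the sense of Saff and Totik (1997), modified to absorb an unlimited number of small weights.

Section 2 fixes the notation. In Section 3, Theorem 1 and Corollary 1 answer (a), and Theorem 2 answers (b). Section 4 evaluates the constants in two examples.

## 2. Notation and assumptions

Fix $a>0$, and let $X_1,X_2,\dots$ be independent gamma variables with shape $a$ and scale 1. Up to scale, $d$ degrees of freedom correspond to $a=d/2$. Let $\mathcal C_1$ be the class of cdfs of finite sums $\sum\lambda_jX_j$ with real weights, not all zero. Let $\mathcal C_2$ be the subclass with nonnegative weights. Fix $k\in\{1,2\}$, and put $m=\alpha+1$ and $n=km$.

Distinct $F,G\in\mathcal C_k$ form a *matching pair* if their first $\alpha$ moments agree. With $\|\cdot\|$ the supremum norm and sd the standard deviation, define

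$$D_\alpha=\sup\|F-G\|,\qquad D_{\alpha,1}=\sup\frac{\|F-G\|_{L_1}}{\operatorname{sd}(F)},$$

where both suprema are over matching pairs.

For $t>0$, let $s=\sqrt{1+t^2}$ if $k=1$ and $s=\sqrt{1-it}$ if $k=2$, with $\Re s>0$. Put

$$\omega=\frac{1-s}{1+s},\qquad \gamma=-\tfrac12\log|\omega|,\qquad h=-\log|1+\omega|,\qquad P=\Re\frac1s=\frac{1-|\omega|^2}{|1-\omega|^2}.$$

Differentiation gives $kt\gamma'=-P$ and $kth'=1-P$. If $t=\tan\vartheta$, then $P=\cos\vartheta$ for $k=1$ and $P=\sqrt{\cos\vartheta}\cos(\vartheta/2)$ for $k=2$. Thus $P$ decreases from 1 to 0, with $P'<0$.

For $\theta>0$, the function $\gamma+\theta h$ is therefore minimized at the point $t_\theta$ where $P=\theta/(1+\theta)$. A subscript $\theta$ denotes evaluation at $t_\theta$. The minimum $I(\theta)=\gamma_\theta+\theta h_\theta$ is smooth in $\theta$, and $I'(\theta)=h_\theta>0$. With $\Phi=k\{\frac12\log\omega+a\log(1+\omega)\}$, set

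$$\rho=e^{-kI(a)},\qquad A=-t_a^2\Phi''(t_a)=(1+a)\Big(\frac{s_a^2-1}{ks_a^3}+\frac1{s_a}\Big)-a. \tag{1}$$

Note that $\Re A=-(1+a)t_aP'(t_a)>0$. Let $\Lambda=at_a^2/2$ for $k=1$ and $\Lambda=3at_a^2/8$ for $k=2$.

Consider a matching pair with weights $\lambda_j,\lambda_j'$, padded with zeros to a common length, and characteristic functions $\varphi,\psi$. Write $\Delta=\varphi-\psi$. For $t>0$ put

$$p(z)=\prod_j(z^k-t\lambda_j),\qquad q(z)=\prod_j(z^k-t\lambda'_j).$$

Both polynomials have only real zeros. Sums over $\xi$ run over the zeros of $pq$ with multiplicity, and sums over $\lambda$ run over both lists of weights. The $r$th cumulant of $F$ is $a(r-1)!\sum_j\lambda_j^r$. Hence the zeros of $p$ and of $q$ have the same power sums of all orders below $n$, and $q/p=1+O(z^{-n})$.

Let $L=\log(q/p)$ off the real line, with $L(\infty)=0$, and define

$$u=\log|q-p|-\tfrac12\log|pq|=\log|2\sinh(L/2)|,\qquad V(z)=\frac1{2k}\log|1+z^{2k}|,$$

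$$\ell(t)=\frac12\sum_\xi V(\xi)=\frac14\sum_\lambda\log(1+t^2\lambda^2).$$

We call the $2k$ solutions of $z^{2k}=-1$ the *poles*. By symmetry, $u$ has the same value at all of them. At the pole $\zeta=e^{-i\pi/(2k)}$ we have $\varphi/\psi=e^{aL(\zeta)}$, so

$$\Delta(t)=2(\varphi\psi)^{1/2}\sinh\big(aL(\zeta)/2\big),\qquad |\varphi\psi|^{1/2}=e^{-a\ell}. \tag{2}$$

Throughout, $z=x+iy$, $\langle x\rangle=\min(|x|,1)^{2k}$, and $M=2I(a)/a>2h_a$. Positive constants $c,C$ depend only on $a$ unless otherwise indicated, and $\alpha$ is large. Riesz measures are normalized so that $\log|z|$ has mass 1. Standard facts about subharmonic functions can be found in Ransford (1995).

## 3. Asymptotic properties of $D_\alpha$

**Theorem 1.** *For fixed $a>0$ and $k\in\{1,2\}$, as $\alpha\to\infty$,*

$$D_\alpha\sim4a\sqrt{\frac{2}{\pi|A|\alpha}}\;\rho^{\alpha+1},\qquad D_{\alpha,1}\sim\sqrt{\frac{8}{\pi\Lambda\,\Re(1/A)}}\;D_\alpha .$$

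*Both suprema are attained asymptotically by the weights*

$$\lambda_j=\cos^k\frac{2j\pi}{n},\qquad\lambda_j'=\cos^k\frac{(2j-1)\pi}{n},\qquad j=1,\dots,m. \tag{3}$$

**Corollary 1.** *Among all reconstructions from the first $\alpha$ moments, the smallest worst-case uniform error over $\mathcal C_k$ equals $D_\alpha/2$. The corresponding $L_1$-error, in units of the standard deviation, lies between $D_{\alpha,1}/2$ and $D_{\alpha,1}$.*

**Proof of Corollary 1.** A reconstruction has the same output for both members of a matching pair, which gives the lower bounds. For the uniform upper bound, return the average of the upper and lower envelopes of the cdfs in $\mathcal C_k$ with the given moments. For $L_1$, return any one of these cdfs. □

**Theorem 2.** *Fix $a$ and $k$, and take a sequence of matching pairs with $\liminf\|F-G\|/D_\alpha>0$. After all the weights of each pair are multiplied by a suitable positive number, the following hold.*

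(i) *The measures $(2m)^{-1}\sum_\lambda\delta_\lambda$ converge vaguely on $\mathbb R\setminus\{0\}$ to the law of $t_a\cos^k\Theta$, with $\Theta$ uniform on $[0,\pi]$.*

(ii) *There are $\beta_\alpha\in\mathbb R$ and $c_\alpha\in\mathbb C$ such that, uniformly in $x$,*

$$F(x)-G(x)=\Im\Big[c_\alpha\exp\Big(-ix-\frac{(x-\beta_\alpha)^2}{2Am}\Big)\Big]+o(D_\alpha).$$

The proofs use five lemmas. The first three show that $\Delta=O(\rho^m)$, the fourth confines $\Delta$ to a short range of frequencies, and the fifth finds its height and shape there.

### 3.1. A bound for the characteristic functions

For $\theta\in[a/2,2a]$, let $b=t_\theta^{1/k}$, $E=[-b,b]$ and $U=\{z:\operatorname{dist}(z,E)<1/2\}$. The poles lie outside $\overline U$. Write $z=\frac b2(w+1/w)$ with $|w|\le1$. Then $g=-\log|w|$ is the Green function of the complement of $E$ with singularity at infinity, and $w(\zeta)^2=\omega_\theta$.

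The Riesz measure of $g$ is the arcsine law $\sigma$ on $E$. It satisfies

$$\int\log(1-\xi/z)\,d\sigma=-\log(1+w^2),\qquad\int V\,d\sigma=h_\theta,\qquad\int\log|\xi|\,d\sigma=\log\frac b2=h_\theta-\gamma_\theta. \tag{4}$$

The first identity is classical, and the others follow from it and $|\zeta|=1$.

**Lemma 1.** *There is a function $W$ on the Riemann sphere with the following properties, uniformly in $\theta\in[a/2,2a]$.*

(i) *$W+V$ is continuous and subharmonic in $\mathbb C$. Its Riesz measure $\nu$ is a probability measure on $E$, with a density that is smooth on $(-b,b)$. Also $W(\infty)=I(\theta)$.*

(ii) *$W=\theta V$ on $E$. For real $|x|>b$, the difference $\theta V-W$ is positive and increases with $|x|$.*

(iii) *$W>0$ except at 0, $c\langle x\rangle\le W(x)\le C\langle x\rangle$ on $\mathbb R$, and $W$ is Lipschitz on $U$.*

**Proof of Lemma 1.** Write $v=w^2$, $\omega=\omega_\theta$ and $P=\theta/(1+\theta)$. Since $4\zeta^2/b^2=\omega+2+1/\omega$ and $\Re\zeta^2\le0$, we have $\Re\omega<0$. Set

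$$\Gamma=\frac14\log\left|\frac{(1-\omega v)(1-\bar\omega v)}{(v-\omega)(v-\bar\omega)}\right|,\qquad W=\theta V+(1+\theta)(\Gamma-Pg).$$

Here $\Gamma$ is the average of the Green functions with singularities at the poles. The function $W-\Gamma=\theta(V+\Gamma-g)$ is harmonic on the sphere outside $E$, with boundary values $\theta V\ge0$. Hence $W>0$ except at 0, and $W(\infty)=\gamma_\theta+\theta h_\theta$ by (4).

On $|v|=1$ the function $\Gamma-Pg$ vanishes. By convexity of $r\mapsto1/r$, its inner normal derivative there satisfies

$$\frac{1-|\omega|^2}4\Big(\frac1{|v-\omega|^2}+\frac1{|v-\bar\omega|^2}\Big)-\frac P2\ \ge\ \frac12\Big(\frac{1-|\omega|^2}{1+|\omega|^2-2\Re\omega\,\Re v}-P\Big)\ \ge0,$$

with equality at $v=1$. This proves (i). It also shows that the $w$-gradient of $\Gamma-Pg$ is $O(|1-w^2|)$ near the unit circle. Since $dz/dw=\frac b2(1-w^{-2})$, the Lipschitz property follows.

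For real $|x|>b$ we have $v=e^{-2g}$. Put $\Xi=1+|\omega|^2-2\Re\omega\cosh2g$, so that $\Xi>|1-\omega|^2$. Then

$$\frac{d\Gamma}{dg}=\frac{(1-|\omega|^2)\,\Xi}{\Xi^2+4(\Im\omega)^2\sinh^22g}<P,$$

which gives (ii). The bounds on $\mathbb R$ and the uniformity follow from these formulas and compactness. □

**Lemma 2.** *Fix $B\ge1$ and suppose that $\ell\le Mn$. For $|x|\le B$ and $y\ne0$,*

$$|L(z)|\le\sum_\xi e_\xi(z),\qquad e_\xi(z)=C(1+|y|)^{-cn}\frac{\langle\xi\rangle}{|z|^{2k}}\log\Big(1+\frac1{(n|z-\xi|)^6}\Big), \tag{5}$$

*with constants depending also on $B$.*

**Proof of Lemma 2.** Assume $y>0$. Since $\sum V(\xi)\le2Mn$, there is a constant $B'\ge1$ such that at most $n/8$ zeros satisfy $|\xi-x|>B'$. Call these zeros far. Let $r$ be the largest odd integer not exceeding $n/12$, and let $Q(v)=(T_r(v)/(rv))^6$, where $T_r$ is the Chebyshev polynomial. Then

$$\Pi(\xi)=\xi^{2k}\,Q\Big(\frac{\xi-x}{B'}\Big)\prod_{\xi'\text{ far}}\Big(1-\frac{(\xi-x)^2}{(\xi'-x)^2}\Big)$$

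has degree at most $n$. Equality of the power sums, applied to $(\Pi(z)-\Pi(\xi))/(z-\xi)$, gives

$$\Pi(z)L'(z)=\sum_\xi\pm\frac{\Pi(\xi)}{z-\xi}.$$

The product in $\Pi$ vanishes at the far zeros, lies in $[0,1]$ at the other zeros, and is at least 1 at $z$.

For $-1\le v\le1$ we have $|Q(v)|\le\min(1,|rv|^{-6})$. For $v=\sinh\tau>0$,

$$\frac{|T_r(iv)|}{rv}=\frac1r\sum_{j=0}^{r-1}e^{(r-1-2j)\tau}\ge\frac14(1+v)^{(r-1)/2}.$$

Thus $|Q(iy/B')|\ge c(1+y)^{cn}(1+ny)^6$, by Bernoulli's inequality. Consequently,

$$|L'(z)|\le C(1+y)^{-cn}\sum_\xi\frac{\langle\xi\rangle}{|z|^{2k}\,|z-\xi|\,(1+n|z-\xi|)^6}.$$

Integrate vertically to infinity. Since $|z+i\tau-\xi|\ge(|z-\xi|+\tau)/2$ for $\tau\ge0$, and $\int_v^\infty \tau^{-1}(1+\tau)^{-6}d\tau\le\log(1+v^{-6})$, we obtain (5). □

Under the same hypothesis $\sum\langle\xi\rangle\le Cn$. Therefore, for $|x|\le B$ and fixed $\varepsilon>0$,

$$|L(z)|\le e^{-c\sqrt n}\ \text{ if }|y|\ge n^{-1/2},\qquad\int_{|x|\le B,\ |z|\ge\varepsilon}|L(x+iy)|\,dx\le C_\varepsilon. \tag{6}$$

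In particular, (2) gives

$$|\Delta(t)|=(a+o(1))\,e^{u(\zeta)-a\ell}. \tag{7}$$

Also $u\le\log2+\frac12|\Re L|\le\log2+\frac12\sum e_\xi$, and this extends by continuity to the real line.

**Lemma 3.** *If $\ell=\ell(t)\le Mn$, then*

$$|\Delta(t)|\le C\rho^m e^{-|\ell-nh_a|/\sqrt n},\qquad|\Delta(t)|\le C\rho^me^{Ct\ell'(t)-a\ell}. \tag{8}$$

**Proof of Lemma 3.** We may assume $\Delta(t)\ne0$. Put $J=J_0+V-\log|z|$, with the constant $J_0$ chosen so that $J\ge1+\log^+(1/|z|)$ for $|y|\le1/2$. For a large constant $K$, define

$$\widetilde W=(W-KJ/n)^+.$$

Until $K$ is fixed, $c$ and $C$ do not depend on it.

For large $n$ we have $W>KJ/n$ wherever $\operatorname{dist}(z,E)\ge1/4$. Hence $\widetilde W+(1+K/n)V$ is subharmonic in $\mathbb C$, and

$$\widetilde W(z)+(1+K/n)V(z)=\widetilde W(\infty)+\int\log|z-z'|\,d\tilde\nu(z'). \tag{9}$$

Here $\tilde\nu\ge0$ has mass $1+K/n$ and is supported in $\{W\ge KJ/n\}$, within distance $1/4$ of $E$.

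On $U\cap\{W\ge KJ/n\}$, Lemma 1 gives

$$\frac Kn\Big(1+\log^+\frac1{|z|}\Big)\le C(|z|^{2k}+|y|). \tag{10}$$

Thus $|z|\ge cK/n$ and $|\nabla(KJ/n)|\le C$ on this set. So $\widetilde W$ has Lipschitz constant at most $C$ on $U$. Testing its Laplacian against a cutoff function shows that every disc of radius $r$ has $\tilde\nu$-mass at most $Cr$. In particular,

$$\int\kappa_\xi\,d\tilde\nu\le\frac Cn,\qquad\text{where }\ \kappa_\xi(z)=\log\big(1+(n|z-\xi|)^{-2}\big).$$

For large $K$, we claim that on the support of $\tilde\nu$,

$$e_\xi\le C\min\big(1,\ n\langle\xi\rangle/K\big)\,\kappa_\xi. \tag{11}$$

Indeed, $|z|\ge1/n$ there, so $\langle\xi\rangle/|z|^{2k}\le(1+n|z-\xi|)^4$. This gives the first bound. For the second, if $|z|^{2k}\ge|y|$, then (10) gives $|z|^{-2k}\le Cn/K$. Otherwise it gives $n|y|\ge cK\log^+(1/|z|)$, and hence $(1+|y|)^{-cn}|z|^{-2k}\le1\le n/K$.

On the real line, $W-\widetilde W\ge c\min(\langle x\rangle,K/n)$. By (11), we can now fix $K$ so large that

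$$\int e_\xi\,d\tilde\nu\le\frac CK\min(\langle\xi\rangle,K/n)\le(W-\widetilde W)(\xi). \tag{12}$$

It follows that

$$\mathcal R:=\int u\,d\tilde\nu-\frac12\sum_\xi(W-\widetilde W)(\xi)\le(1+K/n)\log2 .$$

Let $\eta$ run over the zeros of $q-p$, with infinity counted $\deg p-n-\deg(q-p)\ge0$ times. Sum (9) over the finite $\eta$, and subtract half its sum over the $\xi$. The result is

$$\Big(1+\frac Kn\Big)u(\zeta)+\sum_\eta\widetilde W(\eta)=\frac12\sum_\xi W(\xi)-nI(\theta)+KJ_0+\mathcal R. \tag{13}$$

Since $\widetilde W\ge0$ and $0\le\frac12\sum W(\xi)\le\theta\ell\le Cn$, (7) and (13) yield

$$|\Delta(t)|\le C\exp\Big(\frac12\sum_\xi W(\xi)-a\ell-nI(\theta)\Big).$$

For the first bound in (8), use $W\le\theta V$ with $\theta=a\pm n^{-1/2}$, noting that $nI(\theta)=nI(a)\pm\sqrt n\,h_a+O(1)$. For the second, take $\theta=a$ and use

$$\sum_\xi W(\xi)\le C\sum_\lambda\frac{t^2\lambda^2}{1+t^2\lambda^2}=2Ct\ell'(t).\qquad\square$$

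### 3.2. Localization

Let $\mathcal T=\{t>0:\rho^2/32\le\ell(t)\le Mn\}$. Then

$$\int_{\mathcal T}\frac{dt}t\le Cn,\qquad\sup_{(0,\infty)\setminus\mathcal T}|\Delta|+\int_{(0,\infty)\setminus\mathcal T}|\Delta|\frac{dt}t\le C\rho^me^{-cn}. \tag{14}$$

To see this, note that $t\ell'\ge c\min(\ell,1)$, which gives the first bound. Below $\mathcal T$ we have $\sum t^2\lambda^2\le8\ell\le\rho^2/4$. The power series of $\log(\varphi/\psi)$ begins at order $m$, so $|\Delta|\le2a(8\ell)^{m/2}$, while $dt/t\le C\,d\ell/\ell$.

At the upper endpoint $t_+$ of $\mathcal T$, (2) and (6) show that $|\varphi|$ and $|\psi|$ are at most $2\rho^{2m}$. The inequality for $t\ell'$ also holds for each list of weights separately. Hence both moduli are at most $2\rho^{2m}(t/t_+)^{-c}$ for $t\ge t_+$. This proves (14).

From now on, we rescale each pair so that $|\Delta|$ attains its maximum at $t=1$. Then $\Delta'(1)/\Delta(1)=i\beta$ with $\beta$ real. Unless stated otherwise, $p$, $q$, $L$ and $u$ are taken at $t=1$, and $\theta=a$.

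**Lemma 4.** *Suppose that $|\Delta(1)|\ge n^{-3}\rho^m$. Then $\ell(1)\sim nh_a$, and there is a constant $\varepsilon>0$ such that*

$$|\Delta(t)|\le C\rho^me^{-c\sqrt n\min(|t-1|,1)},\qquad t\in\mathcal T, \tag{15}$$

$$|\Delta'(t)-i\beta\Delta(t)|\le C\rho^m+Cn|t-1|\,|\Delta(t)|,\qquad 1-\varepsilon\le t\le1+\varepsilon. \tag{16}$$

**Proof of Lemma 4.** By (14), $1\in\mathcal T$. By (8), $\ell(1)=nh_a+O(\sqrt n\log n)$ and $\ell'(1)\ge cn$. Since $\ell'(t)\ge c\ell'(1)$ on $[1/2,2]$, we get $|\ell(t)-\ell(1)|\ge cn\min(|t-1|,1)$. Now (15) follows from (8) and $|\Delta(t)|\le|\Delta(t)\Delta(1)|^{1/2}$.

For (16) we use Landau's lemma (Titchmarsh, 1986, Section 3.9). It states that if $S$ is holomorphic and $|S(t)/S(1)|<e^N$ on $|t-1|\le r$, with $N>1$, then

$$\frac{S'(t)}{S(t)}-\sum_j\frac1{t-t_j}=O(N/r)\qquad\text{on }|t-1|\le r/4,$$

where the $t_j$ are the zeros of $S$ in $|t-1|\le r/2$.

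Take $S(t)=\sinh(aL(\zeta t^{-1/k})/2)$ and $r=8\varepsilon$. By (2) and (6), we can take $N=Cn$. Also $(\log\varphi\psi)''=-a\sum\lambda^2/(1-it\lambda)^2=O(n)$ for real $t$ near 1. Together with Cauchy's estimate, this gives, for real $|t-1|\le\varepsilon$,

$$\frac{\Delta'}{\Delta}=H+\sum_j\frac1{t-t_j},\qquad|H'|\le Cn. \tag{17}$$

For such $t$ we have $\ell(t)\le(1+\varepsilon)^2\ell(1)\le Mn$, so (13) applies to the polynomials formed at $t$. Each $t_j$ produces a zero $\zeta(t/t_j)^{1/k}$ of their difference, and by symmetry one zero near every pole. Near a pole $\zeta'$,

$$\widetilde W(z)\ge\frac{1+K/n}{2k}\log\frac c{|z-\zeta'|}.$$

Dividing (13) by $1+K/n$ and using (7), we obtain $\prod_j(c/|t-t_j|)\le C\rho^m/|\Delta(t)|$.

If $\varepsilon$ is small, every factor is at least 2, so their sum is at most their product. Thus $|\Delta(t)|\sum_j|t-t_j|^{-1}\le C\rho^m$. Subtract (17) at 1 from (17) at $t$, multiply by $\Delta(t)$, and use $|\Delta(t)|\le|\Delta(1)|$. This gives (16), which extends to the zeros of $\Delta$ by continuity. □

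### 3.3. The exact constant

**Lemma 5.** *Suppose that $\liminf\rho^{-m}|\Delta(1)|>0$ along a sequence of matching pairs. Then:*

(i) *$\sigma_n=(2n)^{-1}\sum_\xi\delta_\xi$ converges to $\sigma$ vaguely on $\mathbb R\setminus\{0\}$;*

(ii) *$m^{-1}(\log\Delta)''(t)\to t_a^2\Phi''(t_at)$ uniformly for real $t$ near 1;*

(iii) *$\limsup\rho^{-m}|\Delta(1)|\le4a$.*

**Proof of Lemma 5.** We may pass to subsequences, and constants may depend on the sequence. By (7), (8) and Lemma 4,

$$u(\zeta)=a\ell-nI(a)+O(1),\qquad u(\zeta)/n\to-\gamma_a.$$

Hence (13) gives

$$\sum_\eta\widetilde W(\eta)+\frac12\sum_\xi(aV-W)(\xi)=O(1).$$

By Lemma 1, only $O(1)$ of the $\xi$ lie outside any given neighborhood of $E$. Only $O(1)$ of the $\eta$ lie outside any given neighborhood of 0, and none lies in some fixed neighborhood of $\zeta$. We may therefore assume that the $\eta$ accumulate only on a set $\mathcal Z\ni0$ that is finite outside every neighborhood of 0.

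(i) The disc $\{|z|>\delta\}\cup\{\infty\}$, with $\delta$ small, contains $O(n)$ of the $\xi$. On it, $u/n$ is the sum of a harmonic function and the Green potential of a signed measure of bounded total variation. These potentials are relatively compact in $L_1$ for spherical area, and are harmonic and uniformly bounded near $\zeta$.

By (6), $u^+/n\to0$ locally in $L_1$ on $\mathbb C\setminus\{0\}$. The harmonic parts are therefore locally bounded above, including at infinity by the maximum principle. They are bounded at $\zeta$, so they form a normal family by Harnack's inequality. Along a subsequence, then, $u/n\to-g^*$ locally in $L_1$ off 0, and uniformly near $\zeta$.

The limit satisfies $g^*\ge0$, is harmonic on $\mathbb C\setminus E$, and has the singularity $\log|z|$ at infinity. The minimum principle gives $g^*\ge g$ off $E$. Since $g^*(\zeta)=\gamma_a=g(\zeta)$, we conclude that $g^*=g$. Taking Laplacians proves (i).

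(ii) We have $\int V\,d\sigma_n=\ell/n\to h_a=\int V\,d\sigma$. Thus $V\,d\sigma_n\to V\,d\sigma$ weakly, with no mass escaping to zero or infinity. Uniformly near $t=1$,

$$\frac{(\log\varphi\psi)''}{2m}=-a\int\frac{\xi^{2k}\,d\sigma_n}{(1-it\xi^k)^2}\longrightarrow ak\,\frac{d^2}{dt^2}\log\big(1+\omega(t_at)\big),$$

by (4). Near $\zeta$, the holomorphic function $n^{-1}\log\sinh(aL/2)$ has real part $u/n+o(1)$, which tends to $\log|w|$. Its derivatives therefore converge to those of $\log w$. Since $w(\zeta t^{-1/k})^2=\omega(t_at)$, (2) gives (ii).

(iii) We first show that, for smooth $\chi\ge0$ with compact support in $(-b,b)\setminus\mathcal Z$,

$$\int\chi u\,d\nu\le\log4\int\chi\,d\nu+o(1). \tag{18}$$

By a partition of unity, we may assume that $\operatorname{supp}\chi$ lies in an open rectangle $\mathcal Q$, symmetric about $\mathbb R$, whose closure avoids $\mathcal Z$. For large $n$, $q-p$ has no zero in $\mathcal Q$. Hence $f=\tanh(L/4)$ is holomorphic on $\mathcal Q\setminus\mathbb R$, and

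$$u=\log\left|\frac{4f}{1-f^2}\right|=\log4+\log|f|+2\log|\cosh(L/4)|. \tag{19}$$

At the zeros of $pq$ in $\mathcal Q$ we have $f\to\pm1$. Between them, the boundary value of $\Im L$ is a multiple of $\pi$. For odd multiples $|f|=1$, and for even multiples $f$ is real and finite. By reflection, $\log^+|f|$ is continuous on $\mathcal Q$ and harmonic wherever it is positive. It is therefore subharmonic on $\mathcal Q$.

By (19), $\log^+|f|\le C+u^-$, and the area integral of this bound over $\mathcal Q$ is $O(n)$ by the proof of (i). Thus $\log^+|f|=O(n)$ on compact subsets of $\mathcal Q$. By (6), it vanishes for $|y|\ge n^{-1/2}$. On rectangles $|x-x_0|\le\delta$, $|y|\le n^{-1/2}$, with $\delta$ small and fixed, compare it with the harmonic function

$$Cn\,e^{-\delta\sqrt n}\cosh\big(\sqrt n(x-x_0)\big)\cos(\sqrt n\,y).$$

The maximum principle gives $|f|\le1+o(1)$, uniformly on compact subsets of $\mathcal Q$.

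Since $\cosh^{-2}(L/4)=1-f^2$, we now have $-1\le\log|\cosh(L/4)|\le|L|/4$ there. Put $\chi_1=\chi\,d\nu/dx$ and

$$Y(y)=\int\chi_1(x)\log|\cosh(L(x+iy)/4)|\,dx .$$

The logarithm is harmonic for small $y>0$. So $Y''$ is the same integral with $-\chi_1''$ in place of $\chi_1$, and $|Y''|\le C$ by (6). Moreover, $Y$ is continuous at 0, because the boundary singularities are logarithmic. Using (6) again,

$$Y(0)=2Y(n^{-1/2})-Y(2n^{-1/2})+O(1/n)\to0.$$

Together with (19), this proves (18).

Now let $E_0\subset(-b,b)\setminus\mathcal Z$ be a finite union of closed intervals. Choose $0\le\chi\le1$ as above, equal to 1 near $E_0$. For large $n$, $\tilde\nu=\nu$ in a fixed planar neighborhood of $\operatorname{supp}\chi$. Hence $\tilde\nu-\chi\nu$ is a positive measure that vanishes near $E_0$.

Integrate $u\le\log2+\frac12\sum e_\xi$ against this measure. By (11), each of the $O(n)$ zeros in $E_0$ contributes $O(n^{-2})$. For the other zeros use (12). Since $W-\widetilde W=KJ/n$ on $E_0$, (18) and (i) give

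$$\mathcal R\le\log4-K\int_{E_0}J\,d\sigma+o(1).$$

Substitute this in (13), and recall that $u(\zeta)/n\to-\gamma_a$. We obtain

$$u(\zeta)-a\ell+nI(a)\le\log4+K\Big(J_0+\gamma_a-\int_{E_0}J\,d\sigma\Big)+o(1).$$

By (4), $\int J\,d\sigma=J_0+\gamma_a$. Let $E_0$ increase to $(-b,b)\setminus\mathcal Z$, and apply (7). □

**Proof of Theorems 1 and 2.** Take any sequence of matching pairs, scaled as above. Fourier inversion gives

$$F(x)-G(x)=-\frac1\pi\Im\int_0^\infty e^{-itx}\Delta(t)\frac{dt}t .$$

Every weight has modulus at most $\operatorname{sd}(F)/\sqrt a$, so the standardized sums have uniformly bounded moment generating functions near 0. Hence the integral of $|F-G|$ outside some interval of length $Cn\operatorname{sd}(F)$ is at most $\rho^{2m}\operatorname{sd}(F)$.

If $|\Delta(1)|<n^{-3}\rho^m$, then (14) gives $\|F-G\|\le Cn^{-2}\rho^m$. Both distances in Theorem 1 are then $o(\rho^m/\sqrt m)$, so we may assume that Lemma 4 applies.

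Fix a smooth cutoff $\chi$ supported in $[1-\varepsilon,1+\varepsilon]$ and equal to 1 near 1. With $t=1+\tau/\sqrt m$, put

$$d_n(\tau)=\rho^{-m}e^{-i\beta(t-1)}\frac{\chi(t)\Delta(t)}t,\qquad\hat d_n(v)=\int e^{-i\tau v}d_n(\tau)\,d\tau .$$

By (14) and (15), uniformly in $x$,

$$F(x)-G(x)=-\frac{\rho^m}{\pi\sqrt m}\,\Im\Big[e^{-ix}\hat d_n\Big(\frac{x-\beta}{\sqrt m}\Big)\Big]+O(\rho^me^{-c\sqrt n}). \tag{20}$$

Pass to a subsequence along which $\rho^{-m}\Delta(1)\to c_0$. Then $|c_0|\le4a$ and $d_n(\tau)\to c_0e^{-A\tau^2/2}$. This follows from Lemma 5 if $c_0\ne0$, and from the maximality of $|\Delta(1)|$ if $c_0=0$. Since $|d_n(\tau)|\le Ce^{-c|\tau|}$ by (15),

$$\hat d_n(v)\to c_0\sqrt{2\pi/A}\;e^{-v^2/(2A)}\qquad\text{uniformly}. \tag{21}$$

By (16), $d_n'$ is bounded in $L_2$, and so is $v\hat d_n(v)$ by Plancherel's theorem. The Cauchy–Schwarz inequality then shows that (21) also holds in $L_1$.

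The phase in (20) can be aligned at a point within distance $\pi$ of $\beta$. Thus

$$\sqrt m\,\rho^{-m}\|F-G\|\to|c_0|\sqrt{\frac2{\pi|A|}} . \tag{22}$$

For the $L_1$-distance, the mean value of $|\sin|$ contributes a factor $2/\pi$, and

$$\rho^{-m}\|F-G\|_{L_1}=|c_0|\sqrt{\frac2{\pi|A|}}\sqrt{\frac8{\pi\Re(1/A)}}+o\Big(1+\frac{\operatorname{sd}(F)}{\sqrt m}\Big). \tag{23}$$

For the upper bound in (23), integrate (20) over the interval of length $Cn\operatorname{sd}(F)$ found above. For the lower bound, integrate over $|x-\beta|\le T\sqrt m$ and let $T\to\infty$.

We have $\operatorname{sd}(F)^2\ge2a\ell(1)\ge cm$. If $c_0\ne0$, Lemma 5(i) gives the sharper bound

$$\liminf\frac{\operatorname{sd}(F)^2}m=\liminf\ a\!\int\xi^{2k}\,d\sigma_n\ge\Lambda. \tag{24}$$

Since $|c_0|\le4a$, (22)–(24) prove both upper bounds in Theorem 1.

For the weights (3), the polynomials formed at $t=t_a$ are

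$$p,\ q=2(b/2)^n\big(T_n(z/b)\mp1\big)=\Big(\frac b{2w}\Big)^n(1\mp w^n)^2.$$

They differ by a constant, so the pair is matching by Newton's identities. Also $\ell(t_a)=nh_a+o(1)$ and $u(\zeta)=\log4-n\gamma_a+o(1)$. By (7), $|\Delta(t_a)|\sim4a\rho^m$, so $|c_0|=4a$ for this sequence. Lemma 5(i) forces its scaling factor to tend to $t_a$, and hence $\operatorname{sd}(F)^2/m\to\Lambda$. This completes the proof of Theorem 1.

Under the hypothesis of Theorem 2, (22) shows that every subsequential limit $c_0$ is nonzero. Part (i) is then Lemma 5(i), transported by $\xi\mapsto\xi^k$. Part (ii) follows from (20) and (21), with $\beta_\alpha=\beta$ and $c_\alpha=-\Delta(1)\sqrt{2/(\pi Am)}$. □

**Remark 1.** The case $a=1/2$ includes sums with unequal integer degrees of freedom, since weights may repeat. Noncentral summands are not covered. The moments are assumed exact, and no claim is made about the cost or numerical stability of the reconstruction in Corollary 1.

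## 4. Examples

**Example 1.** For real weights, $s_a=(1+a)/a$ and $t_a^2=(1+2a)/a^2$. With $d=2a$ degrees of freedom, (1) gives

$$\rho=\frac{d^{d/2}}{(d+1)^{(d+1)/2}},\qquad A=\frac{a(1+2a)}{(1+a)^2}.$$

For $d=1$, the class consists of the laws of all nonzero quadratic forms in standard normal variables. Here $\rho=1/2$, $A=4/9$ and $\Lambda=2$, so

$$D_\alpha\sim\frac{3}{\sqrt{2\pi\alpha}}\,2^{-\alpha},\qquad D_{\alpha,1}\sim\frac{2\sqrt2}{\pi\sqrt\alpha}\,2^{-\alpha}.$$

The number of moments necessary and sufficient for uniform accuracy $\epsilon$ is therefore $\log_2(1/\epsilon)-\frac12\log_2\log(1/\epsilon)+O(1)$. Up to scale, the pair (3) is

$$Z_1Z_2+Z_2Z_3+\dots+Z_\alpha Z_{\alpha+1}\pm Z_{\alpha+1}Z_1,$$

with independent standard normal $Z_j$. The plus sign gives the uncentered form of the circular serial covariance studied by Anderson (1942). Reversing this one sign changes the cdf, asymptotically, by the largest amount that $\alpha$ moments can conceal in this class.

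**Example 2.** For nonnegative weights and $d=1$, the equation $P=1/3$ gives $\cos\vartheta=(\sqrt{17}-3)/6$. Substituting $1/s_a=\sqrt{\cos\vartheta}\,e^{i\vartheta/2}$ in (1), we find

$$\rho=\sqrt{\frac{71-17\sqrt{17}}8}\approx0.33675,\qquad|A|\approx0.632 .$$

The minimax uniform error is asymptotic to $C_*\rho^\alpha/\sqrt\alpha$, where $C_*=\rho\sqrt{2/(\pi|A|)}\approx0.338$. This is the limit of worst-case accuracy for every approximation to positively weighted chi-squared sums that uses only $\alpha$ moments, including gamma mixtures and any extension of Mnatsakanov's formula to the half-line.
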